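# Differentially Private Distributed Matrix Multiplication: The Download Cost of Accuracy with Fewer than $2t+1$ Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The BGW algorithm multiplies two private matrices on $2t+1$ nodes, any $t$ of which may collude. Devulapalli, Cadambe, Calmon and Jeong showed that differential privacy permits fewer nodes for real matrices, and that linear decoders then meet an error floor. We determine what is possible with arbitrary encoders, nodes and decoders. The floor disappears, and accuracy is limited by the number of bits that the decoder downloads. Let $t<N\le 2t$. Suppose that the inputs are well-conditioned $L\times L$ matrices, differentially private beyond their leading $\ell$ bits, and that the product is required to $p$ bits with overwhelming probability. The least total download from $N$ nodes is**

$$L^2p+\frac{t}{N-t}L^2(p-\ell)^+ +\frac{N}{N-t}\cdot\frac{L^2-1}{2}(p-2\ell)^+ +O(\log p).$$

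**The known floor is the breakpoint $p=2\ell$, and the last term arises because matrices do not commute. The converse allows unlimited upload and interaction. For perfect privacy, the optimal rate is $\frac{2L^2}{3L^2-1}(1-\frac tN)$. Under mean square error the same three regimes occur, with $\frac{L^2-1}{2}$ in the upper bound and $\frac{L^2-L}{4}$ in the lower bound.**

***Index Terms*—Differential privacy, secure multiparty computation, distributed matrix multiplication, nonlinear decoding, download rate, precision.**

## I. Introduction

Private computation on untrusted servers requires redundancy, and multiplication requires more of it than addition. In the BGW algorithm [1], matrices $A$ and $B$ are hidden as the constant terms of random polynomials of degree $t$ [2]. Each node multiplies one evaluation of each polynomial. The product has degree $2t$, so $2t+1$ nodes are needed to interpolate $AB$, whereas $t+1$ nodes suffice for $A+B$.

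Devulapalli, Cadambe, Calmon and Jeong [3] asked whether fewer nodes suffice when the data are real, the answer is approximate, and privacy means differential privacy (DP). In their model, node $i$ returns $(A+R_i)(B+S_i)$, and the decoder forms a linear combination of the results. They found a trade-off between accuracy and privacy for $t=1$, and it was later determined for all $t<N\le2t$ [4]. If privacy calls for small noise of magnitude $\sigma$, then an error of magnitude $\sigma^2$ remains.

This limit is proved for one form of encoder, one operation at the nodes, and linear decoders. It also charges nothing for precision, a cost whose characterization is posed as an open problem in [3]. We study the question without these restrictions: *with fewer than $2t+1$ nodes, how many bits must the nodes return for a given accuracy and privacy?*

### Summary of Contributions

We scale the inputs to have constant norm. Privacy protects perturbations of size $2^{-\ell}$, and the error must be at most $2^{-p}$. In these units the floor of [3], [4] is $p\approx2\ell$. For well-conditioned inputs we determine the optimal download, up to $O(\log p)$ bits, for every $L$ and all $t<N\le2t$.

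| Precision | Download per additional bit of precision |
|---|---|
| $p\le\ell$ | $L^2$ |
| $\ell\le p\le2\ell$ | $\frac N{N-t}L^2$ |
| $p\ge2\ell$ | $\frac N{N-t}\cdot\frac{3L^2-1}2$ |

Our scheme starts from the feature of [3] that the remaining error is a product of two small terms. We make these terms quantization residuals. Write $A=A_c(I+X)$ and $B=(I+Y)B_c$, where $A_c,B_c$ have $p/2$ bits per entry. Then $A_c(I+X+Y)B_c$ equals $AB$ to $p$ bits. The decoder therefore needs three matrices of half precision, and the nodes can deliver them by adding shares.

The main contribution is the converse, which shows that this saving is the largest possible. We divide the nodes between the two sources in two opposite ways. The decoder must read one group of messages as the left factor in the first division, and as the right factor in the second. A small download forces the two readings to overlap. The overlap yields two large sets of almost commuting matrices, and we prove a sharp bound on the sizes of such sets.

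### A. Related Work

**Differential Privacy and Secure MPC.** The framework of [3] has been extended to general $t$ [4], to erasures and adversarial nodes [5], and to more than two multiplicands [6]. The converses in this line assume additive noise and linear decoding. Reference [4] also examines the precision needed within that framework. Our bounds apply to all schemes and cover accuracies beyond the floor.

**Coded Computing.** Chang and Tandon [7] introduced the download rate of secure matrix multiplication over finite fields. The rate $1-2t/N$ is achievable there [8], and it is optimal for linear homomorphic secret sharing of degree-two polynomials [9]. Retrieving both inputs gives rate $\frac12(1-t/N)$.

The closest work on download is that of Jia and Jafar [10]. They obtain capacity $1-t/N$ for scalar and outer products by converting multiplication into addition, and limiting capacity $(1-2t/N)^+$ for long inner products. We use their conversion for the scalar part of a matrix. To our knowledge, the optimal rate for square matrices with $L\ge2$ and $t<N\le2t$ was not known over any field.

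Nonlinear reconstruction is also studied in [9], and output lengths are bounded through communication complexity in [11]. Analog secure schemes appear in [12]. Our accounting of precision is in the spirit of [13].

**Techniques.** We use ramp secret sharing [14], the partition argument of [15], and the conditionally independent copies of Zhang and Yeung [16]. Entropy arguments based on the supports of distributions appear in [17]. Lemma B.1 is a linear form of the measuring argument of Chermak and Delgado [18].

## II. Background on Differential Privacy

A random output $Y$ is $\epsilon$-DP in an input $x$ if

$$\Pr(Y\in\mathcal E\mid x)\le e^\epsilon\Pr(Y\in\mathcal E\mid x')$$

for all events $\mathcal E$ and all neighboring inputs $x,x'$. This property is preserved by post-processing. If neighbors are within $\ell_1$ distance $\Delta$, then adding independent Laplace noise of scale $\Delta/\epsilon$ to each coordinate gives $\epsilon$-DP [19].

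Suppose that all possible values of a random input $X$ are neighbors of one another. Then $\mathbb P_{Y|X=x}\le e^\epsilon\mathbb P_Y$, and so

$$I(X;Y)\le\epsilon\log e. \tag{2.1}$$

This is the only consequence of privacy used in our converses.

## III. System Model and Problem Statement

### A. Notations

The Frobenius, operator and maximum-entry norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$. We write $[X,Y]=XY-YX$, $x^+=\max(x,0)$ and $m=L^2-1$. Logarithms are to base two. A set is *$\zeta$-separated* if distinct elements are at Frobenius distance at least $\zeta$.

We fix $L\ge1$, $N>t\ge1$, $\epsilon>0$ and $K\ge2$. Implicit constants depend only on these. The integer $\ell\ge0$ is arbitrary, and the integer $p$ is sufficiently large.

### B. System Model

Source $\mathsf A$ holds $A\in\mathbb R^{L\times L}$, and source $\mathsf B$ holds $B\in\mathbb R^{L\times L}$. The sources and the $N$ nodes have independent private randomness. There may also be public randomness $\Gamma$, known to everyone.

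The sources and nodes exchange messages over private channels for any fixed finite number of rounds. Each message is a real vector, and may be any measurable function of the sender's *view*: its input, its randomness, $\Gamma$, and the messages it has received.

Node $i$ then sends an element $M_i$ of a finite set $\mathcal M_i$ to the decoder. The decoder sends nothing, and outputs an arbitrary function $\widehat C=d(M_1,\dots,M_N,\Gamma)$. The *download* is

$$W=\sum_{i=1}^N\log|\mathcal M_i|.$$

**Privacy of a scheme**

**Definition 3.1.** Call $A,A'$ neighbors if $\|A-A'\|_{\max}\le2^{-\ell}$. A scheme is *$(\epsilon,\ell)$-private* if, for every $B$, the joint view of $\mathsf B$ and any $t$ nodes is $\epsilon$-DP in $A$, and the same holds with the sources exchanged. Privacy is *perfect* if this holds with $\epsilon=0$.

*Remark 1.* The other source must be included in the coalition, since otherwise $\mathsf A$ could send $A$ to $\mathsf B$. For one-round schemes with independent noise, including it changes nothing. After scaling the inputs by $2^\ell$, Definition 3.1 is then implied by the $t$-node $\epsilon$-DP condition of [3]. As in [3], privacy against the decoder is not required.

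**Accuracy of a scheme**

Privacy is required for all inputs. Accuracy is required on the well-conditioned matrices

$$\mathcal K=\{A:\|A\|_2\le K,\ \|A^{-1}\|_2\le K\}.$$

A random matrix with a density lies in $\mathcal K$ with probability tending to one as $K$ grows. The choice of $K$ affects only our implicit constants.

**Definition 3.2.** A scheme is *$p$-accurate* if, for all $A,B\in\mathcal K$,

$$\Pr\big(\|\widehat C-AB\|>2^{-p}\big)\le2^{-p^2}.$$

It is *$p$-accurate in mean square* if $\mathbb E\|\widehat C-AB\|^2\le2^{-2p}$ for all $A,B\in\mathcal K$.

The exponent $p^2$ is a convenience. Our proofs work equally with $cp$ for a sufficiently large constant $c$.

**Definition 3.3.** $W^*(p,\ell)$ is the least download of an $(\epsilon,\ell)$-private, $p$-accurate scheme.

## IV. Summary of Results

For $c\ge0$, define

$$\Phi_c(p,\ell)=L^2p+\frac t{N-t}L^2(p-\ell)^+ +\frac N{N-t}\,c\,(p-2\ell)^+ .$$

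We state the results and sketch the arguments here. Complete proofs are in the appendices.

### A. Achievability

**Theorem 4.1.** *For every $N>t$, there is an $(\epsilon,\ell)$-private scheme that is $p$-accurate in both senses and satisfies*

$$W\le\Phi_{(L^2-1)/2}(p,\ell)+O(\log p).$$

*For $\ell=0$, its privacy is perfect, and the only communication before the download is one message from each source to each node.*

*Proof Sketch.* Two Laplace releases reduce the task to multiplying matrices $F,G$ within about $2^{-\ell}$ of $I$. The sources write

$$F\approx e^\alpha F_c(I+X),\qquad G\approx e^\beta(I+Y)G_c,$$

where $F_c,G_c$ belong to a net of the unit sphere and $XY=O(2^{-p})$. By adding ramp shares, the nodes deliver $F_c$, $G_c$, $\alpha+\beta$ and $X+Y$. □

### B. Converse

**Theorem 4.2.** *Let $t<N\le2t$. Every $(\epsilon,\ell)$-private, $p$-accurate scheme satisfies*

$$W\ge\Phi_{(L^2-1)/2}(p,\ell)-O(1).$$

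*Proof Sketch.* Take $N=2$, $t=1$ and $\ell=0$. Put node 1 with $\mathsf A$ and node 2 with $\mathsf B$, and fix the messages crossing between the sides. The decoder's table then contains a multiplication table whose rows determine $A$ and whose columns determine $B$. Exchanging the nodes gives a second table, whose rows determine $B$ and whose columns determine $A$.

Each table has at least about $2^{2L^2p}$ cells, so two of them overlap in at least about $2^{4L^2p-W}$ cells. After normalization, the rows and columns of the overlap are sets of matrices that commute to $p$ bits. Lemma B.2 bounds the product of their sizes by about $2^{(L^2+1)p}$. Hence $W$ is at least about $(3L^2-1)p$. □

**Theorem 4.3.** *Let $t<N\le2t$. Every $(\epsilon,\ell)$-private scheme that is $p$-accurate in mean square satisfies*

$$W\ge\Phi_{(L^2-L)/4}(p,\ell)-O(\log p).$$

Thus, under the error measure of [3], Theorem 4.1 is tight for $p\le2\ell$ and for $L=1$. For every $L\ge2$, precision beyond $p=2\ell$ is strictly more expensive.

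### C. Tight characterization for $t<N\le2t$

Combining Theorems 4.1 and 4.2 gives the main result.

**Theorem 4.4.** *For $t<N\le2t$, uniformly in $\ell$,*

$$W^*(p,\ell)=\Phi_{(L^2-1)/2}(p,\ell)+O(\log p).$$

*In particular, for fixed $\ell$, the optimal rate is*

$$\lim_{p\to\infty}\frac{L^2p}{W^*(p,\ell)}=\frac{2L^2}{3L^2-1}\Big(1-\frac tN\Big), \tag{4.1}$$

*and it is attained in one round with perfect privacy.*

For $t=1$ and $N=2$, the case studied in [3], the optimal download is the equivalent of $3L^2-1$ numbers at the output precision. BGW uses three nodes and downloads $3L^2$ numbers. Theorem 4.1 also applies when $N>2t$, and the rate (4.1) exceeds the linear rate $1-2t/N$ for all $N\le4t$.

## V. Discussion and Future Work

The trade-off found in [3] marks the point beyond which the order of the factors has a communication cost. Several questions remain.

First, we have not closed the gap between $\frac{L^2-L}4$ and $\frac{L^2-1}2$ under mean square error. That criterion permits enough errors to spoil parts of the overlap used in Theorem 4.2. Second, our converses do not cover $N>2t$, and our scheme does not cover nearly singular inputs. Third, for large $\ell$ the scheme sends one private release from $\mathsf A$ to $\mathsf B$, and we do not know whether this message is necessary.

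Finally, our decoder performs matrix multiplications and learns coarse information about the factors. The cost of limiting its work or its knowledge remains to be determined. The converses apply under either restriction.

## Appendix A: Proofs

### A. Achievability

*Proof of Theorem 4.1.* Decreasing $\ell$ strengthens privacy. If $\ell>p$, replace it by $p$, which leaves $\Phi_c$ unchanged. If $\ell<3\log p$, replace it by $0$, which changes $\Phi_c$ by $O(\log p)$. It suffices to obtain error $O(2^{-p})$, since the scheme can be run with $p+O(1)$ in place of $p$.

*Step 1: Reduction to matrices near the identity.* If $\ell=0$, set $\widetilde A=C_0=I$.

Otherwise, let $R,S$ have independent Laplace entries of scale $L^22^{-\ell}/\epsilon$. Source $\mathsf A$ sends $\widetilde A=A+R$ to $\mathsf B$. Source $\mathsf B$ clips the entries of $\widetilde A(B+S)$ to $[-2K^2,2K^2]$ and rounds them to $2^{-\ell}\mathbb Z$. It sends the result $C_0$ to the nodes.

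In both cases, the sources respectively compute

$$F=A\widetilde A^{-1},\qquad G=\widetilde ABC_0^{-1},\qquad\text{so that}\quad AB=FGC_0 .$$

Except with probability $2^{-p^2}$, we have $\|R\|,\|S\|=O(p^22^{-\ell})$. This is $O(1/p)$ when $\ell\ge3\log p$. On that event, for $A,B\in\mathcal K$, the inverses exist and $F,G$ lie in

$$\mathcal F=\{F\in\mathcal K:\|F-I\|\le c_1p^22^{-\ell}\}$$

for a suitable constant $c_1$. For $\ell=0$ this holds surely.

*Step 2: Quantization.* Let $k=\max(\ell,\lceil p/2\rceil)$. Let $\mathcal N$ be a maximal $2^{-k}$-separated subset of $\{F/\|F\|:F\in\mathcal F\}$. The latter set has diameter $O(p^22^{-\ell})$ and lies on a unit sphere of dimension $m$. Hence

$$\log|\mathcal N|\le m(k-\ell)+O(\log p).$$

The elements of $\mathcal N$ have bounded inverses.

Source $\mathsf A$ chooses $F_c\in\mathcal N$ within $2^{-k}$ of $F/\|F\|$, and rounds $\ln\|F\|$ to $\alpha\in2^{-k}\mathbb Z$. It rounds the entries of $e^{-\alpha}F_c^{-1}F-I$ to $2^{-p}\mathbb Z$, obtaining $X$. Source $\mathsf B$ chooses $G_c$ and $\beta$ in the same way, and obtains $Y$ by rounding $e^{-\beta}GG_c^{-1}-I$.

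We have $X,Y=O(2^{-k})$, so $XY=O(2^{-p})$. Therefore

$$AB=e^{\alpha+\beta}F_c(I+X+Y)G_cC_0+O(2^{-p}). \tag{A.1}$$

*Step 3: Sharing.* The numbers $\alpha,\beta$ lie in a known interval of length $O(p^22^{-\ell})$. After scaling and adding known offsets, all the quantized data are nonnegative integers.

The sources pack the fields $(F_c,0,\alpha,X)$ and $(0,G_c,\beta,Y)$ into integers $z_A,z_B$, representing net points by their indices. Each field has one spare bit, so $z_A+z_B$ determines $F_c$, $G_c$, $\alpha+\beta$ and $X+Y$. A source whose matrix is undefined or outside $\mathcal F$ uses the integer $0$. The length in bits is

$$\begin{aligned}n&=(2m+1)(k-\ell)+L^2(p-k)+O(\log p)\\&=L^2(p-\ell)+\tfrac m2(p-2\ell)^+ +O(\log p).\end{aligned}$$

Split $z_A$ into $N-t$ blocks $z_{A,j}$ of $w=\lceil n/(N-t)\rceil$ bits. Choose a prime $q>\max(2^{w+1},N)$ with $\log q=w+O(1)$. Source $\mathsf A$ draws independent uniform $r_j\in\mathbb F_q$ and sends node $i$ the value $f_A(i)$, where

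$$f_A(x)=\sum_{j=0}^{t-1}r_jx^j+\sum_{j=0}^{N-t-1}z_{A,j}x^{t+j}.$$

Source $\mathsf B$ does the same with $z_B$. Node $i$ returns $f_A(i)+f_B(i)$, together with the $i$th of $N$ equal parts of the description of $C_0$.

The decoder interpolates $f_A+f_B$. Each sum of two blocks is below $q$, so it recovers $z_A+z_B$. It evaluates the main term of (A.1) and projects the result onto the ball $\|C\|\le\sqrt L K^2$. This ball contains $AB$, so the projection does not increase the error. It also limits the contribution of the exceptional event to the mean square error to $O(2^{-p^2})$. The download is

$$L^2\ell+\frac N{N-t}\,n+O(1)=\Phi_{m/2}(p,\ell)+O(\log p).$$

*Step 4: Privacy.* Any $t$ values of $f_A$ are uniform, whatever $z_A$ is. Thus the view of $\mathsf B$ and $t$ nodes depends on $A$ only through $A+R$. Likewise, the view of $\mathsf A$ and $t$ nodes depends on $B$ only through $B+S$. Both releases are $\epsilon$-DP. For $\ell=0$ there are no releases, and privacy is perfect. □

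### B. Converse

We may assume $\ell\le p$. Indeed, for $\ell>p$ we use the argument with $\ell=p$, which makes no use of privacy. By projecting the output as above, we may assume in both theorems that

$$\mathbb E\|\widehat C-AB\|^2=O(2^{-2p}). \tag{A.2}$$

Let $J_A,J_B$ be independent and uniform on $\{0,\dots,2^p-1\}^{L\times L}$, and take

$$A=I+\frac{2^{-p}}{4L}J_A,\qquad B=I+\frac{2^{-p}}{4L}J_B.$$

These matrices are within $1/4$ of $I$, so they lie in $\mathcal K$. Let $Z_A,Z_B$ consist of the leading $\ell$ of the $p$ bits of each entry of $J_A,J_B$, and let $Z=(Z_A,Z_B,\Gamma)$. Given $Z$, the inputs are independent, and each is uniform on a *cell* of $2^h$ mutual neighbors, where

$$h=L^2(p-\ell).$$

We use the standard fact that an integer vector of fixed dimension with bounded second moment has bounded entropy. Consequently, an integer vector has bounded conditional entropy given any estimate of it with bounded mean square error.

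Choose disjoint sets of nodes $\mathcal G_1,\mathcal G_2$, each of size $N-t$. This is possible because $N\le2t$. Let $\mathcal G_0$ contain the other $2t-N$ nodes. Let $U$ and $V$ be the messages sent to the decoder by $\mathcal G_1$ and $\mathcal G_2$. Let $Q$ consist of $Z$ and the messages sent to the decoder by $\mathcal G_0$. Given $Q$, the output is a fixed function $d(U,V)$.

The *first cut* has sides $\{\mathsf A\}\cup\mathcal G_1$ and $\{\mathsf B\}\cup\mathcal G_2$. Its transcript $\Pi$ consists of $Z$, the views of $\mathcal G_0$, and all messages between the two sides. The *second cut* exchanges $\mathcal G_1$ and $\mathcal G_2$. The transcript of either cut determines $Q$.

**Lemma A.1.** *For the first cut:*

*(a) $(A,U)$ and $(B,V)$ are independent given $\Pi$;*

*(b) $H(A|\Pi),\,H(B|\Pi)\ge h-O(1)$;*

*(c) $H(A|U,\Pi),\,H(B|V,\Pi)=O(1)$;*

*(d) $H(U|\Pi),\,H(V|\Pi)\ge h-O(1)$.*

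*The same holds for the second cut with $U$ and $V$ exchanged.*

*Proof.* Condition on $Z$ and the randomness of $\mathcal G_0$. The initial states of the two sides, meaning their inputs and private randomness, are independent. Reveal the remaining messages of $\Pi$ in chronological order. Each is a function of what has been revealed and the initial state of at most one side. Conditioning on it therefore preserves independence. Given $\Pi$, the pairs $(A,U)$ and $(B,V)$ are functions of the respective initial states. This proves (a).

The set $\mathcal G_0\cup\mathcal G_2$ has $t$ nodes. Its view, together with that of $\mathsf B$ and with $Z$, determines $\Pi$. Applying (2.1) conditionally on $(Z,B)$ gives $I(A;\Pi|Z)\le\epsilon\log e$. This and the symmetric argument prove (b).

By (a), $H(A|U,\Pi)=H(A|U,\Pi,B,V)$. The conditioning variables on the right determine $\widehat CB^{-1}$, which by (A.2) estimates $A$ with mean square error $O(2^{-2p})$. The argument for $B$ is symmetric, and (c) follows.

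Finally, $H(U|\Pi)\ge H(A|\Pi)-H(A|U,\Pi)$, and likewise for $V$. This gives (d). □

**Lemma A.2.** *If $H(U,V|Q)\ge2h+g$ for every choice of $\mathcal G_1,\mathcal G_2$, then*

$$W\ge L^2\ell+\frac N{N-t}\Big(h+\frac g2\Big)-O(1).$$

*Proof.* Let $M=(M_1,\dots,M_N)$. The chain rule gives

$$H(U,V|Q)\le\sum_{i\in\mathcal G_1\cup\mathcal G_2}H(M_i|M_1,\dots,M_{i-1},Z).$$

Averaging over the choices of the groups yields $2h+g\le\frac{2(N-t)}NH(M|Z)$.

From $M$, $Z_B$ and $\Gamma$, one can estimate $A$ with mean square error $O(2^{-2\ell})$. Hence

$$I(M;Z)\ge I(M;Z_A|Z_B,\Gamma)\ge L^2\ell-O(1).$$

The lemma follows from $W\ge H(M)=I(M;Z)+H(M|Z)$. □

Lemma A.1 gives $H(U,V|Q)\ge H(U,V|\Pi)\ge2h-O(1)$. With L emma A.2, this proves both converses for $p\le2\ell$. From now on, $p>2\ell$.

Take a second execution that is a conditionally independent copy of the first, given $(Q,U,V)$. Denote its inputs by $A',B'$, and the transcript of its **second** cut by $\Pi'$. Given $\Pi'$, the pairs $(A',V)$ and $(B',U)$ are independent. Write $\Omega=(\Pi,\Pi')$.

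*Proof of Theorem 4.2.* We may assume $W\le2NL^2p$, since otherwise the theorem holds. We bound $H(A,B|\Omega)$ from below and above.

*Lower bound.* Both transcripts determine $Q$, and the executions are independent given $(Q,U,V)$. Thus

$$\begin{aligned}
I(A,B;\Pi'|\Pi)&\le I(A,B,\Pi;\Pi'|Q)\\
&\le I(U,V;\Pi'|Q)\\
&=H(U,V|Q)-H(U,V|\Pi').
\end{aligned}$$

By Lemma A.1, both $H(A,B|\Pi)$ and $H(U,V|\Pi')$ are at least $2h-O(1)$. It follows that

$$H(A,B|\Omega)\ge4h-H(U,V|Q)-O(1). \tag{A.3}$$

*Upper bound.* Let $\theta=2^{-(2N+1)L^2p-p}$. For a value $\pi$ of $\Pi$, call a value of $(A,U)$ or of $(B,V)$ *$\pi$-likely* if its conditional probability is at least $\theta$. Call $\pi$ *good* if

$$\Pr\big(\|\widehat C-AB\|>2^{-p}\mid\Pi=\pi\big)<\theta^2.$$

Each pair has at most $2^{(2N+1)L^2p}$ values, so it fails to be likely with probability at most $2^{-p}$. By Markov's inequality, $\Pi$ fails to be good with probability at most $2^{-p^2}/\theta^2\le2^{-p}$.

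Suppose that $\pi$ is good and that $(a,u)$ and $(b,v)$ are $\pi$-likely. By Lemma A.1(a), they occur together with conditional probability at least $\theta^2$. Hence

$$\|d(u,v)-ab\|\le2^{-p}. \tag{A.4}$$

Make the same definitions for $\Pi'$, using the pairs $(A',V)$ and $(B',U)$. For good $\pi,\pi'$ that determine the same $Q$, define

$$\begin{aligned}
\mathcal X&=\{(a,b'):\text{for some }u,\ (a,u)\text{ is }\pi\text{-likely and }(b',u)\text{ is }\pi'\text{-likely}\},\\
\mathcal Y&=\{(b,a'):\text{for some }v,\ (b,v)\text{ is }\pi\text{-likely and }(a',v)\text{ is }\pi'\text{-likely}\}.
\end{aligned}$$

Except with probability $6\cdot2^{-p}$, both transcripts are good, $(A,B')\in\mathcal X$, and $(B,A')\in\mathcal Y$. Applying (A.4) to both transcripts shows that

$$\|ab-a'b'\|\le2^{1-p}\quad\text{for all }(a,b')\in\mathcal X,\ (b,a')\in\mathcal Y. \tag{A.5}$$

Fix $(a_0,b_0')\in\mathcal X$ and $(b_0,a_0')\in\mathcal Y$, and put $X=a_0^{-1}a$ and $Y=bb_0^{-1}$. All these matrices and their inverses are bounded. Four applications of (A.5) give

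$$\begin{aligned}
a_0XYb_0=ab&=(a'b_0')(a_0'b_0')^{-1}(a_0'b')+O(2^{-p})\\
&=(a_0b)(a_0b_0)^{-1}(ab_0)+O(2^{-p})\\
&=a_0YXb_0+O(2^{-p}).
\end{aligned}$$

Therefore $[X,Y]=O(2^{-p})$.

The matrices $a,a_0$ belong to one cell, as do $b,b_0$. As $a$ and $b$ vary, the matrices $2^\ell(X-I)$ and $2^\ell(Y-I)$ thus form two subsets of the unit ball. Both sets are $\zeta$-separated, where

$$\zeta=2^{\ell-p}/(5L).$$

Commutators between the two sets have norm $O(2^{2\ell-p})$. By Lemma B.2, the number of pairs $(a,b)$ is $O(2^{2h-m(p-2\ell)})$. The exceptional event adds at most $1+12h2^{-p}$ to the entropy, so

$$H(A,B|\Omega)\le2h-m(p-2\ell)+O(1).$$

With (A.3), this gives $H(U,V|Q)\ge2h+m(p-2\ell)-O(1)$. Lemma A.2 completes the proof. □

*Proof of Theorem 4.3.* We use the same pair of executions. Their conditional independence gives

$$I(U;\Pi'|V,\Pi)\le I(U;\Pi'|V,Q)=H(U|V,Q)-H(U|V,\Pi').$$

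By Lemma A.1(a) and (d), it follows that

$$H(U|V,\Omega)\ge H(U|\Pi)+h-H(U|V,Q)-O(1).$$

Adding the symmetric inequality, we obtain

$$H(U|V,\Omega)+H(V|U,\Omega)\ge H(U|\Pi)+H(V|\Pi)+2h-H(U,V|Q)-O(1). \tag{A.6}$$

Put $x=(U,A,B')$ and $y=(V,B,A')$. By Lemma A.1(c), both $H(x|U,\Omega)$ and $H(y|V,\Omega)$ are $O(1)$. Let $x_*=(U_*,A_*,B_*')$ be a conditionally independent copy of $x$ given $(y,\Omega)$. The left side of (A.6) is at most

$$\begin{aligned}
&H(x|y,\Omega)+H(y|x,\Omega)+O(1)\\
&\quad=H(x_*|x,\Omega)+H(y|x,x_*,\Omega)+O(1)\\
&\quad\le H(A_*|A,Z)+H(U|A,\Pi)+H(B|x,x_*,Z)+H(V|B,\Pi)+O(1).
\end{aligned}$$

The equality expands $H(x_*,y|x,\Omega)$ in two orders. Lemma A.1(b) and (c) give $H(U|A,\Pi)\le H(U|\Pi)-h+O(1)$, and likewise for $H(V|B,\Pi)$. Hence

$$H(A_*|A,Z)+H(B|x,x_*,Z)\ge4h-H(U,V|Q)-O(1). \tag{A.7}$$

By (A.2) and Markov's inequality, except with probability $O(p^{-2})$,

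$$AB=A'B'+O(p2^{-p}),\qquad A_*B=A'B_*'+O(p2^{-p}).$$

Set $X=A^{-1}A_*$. On this event,

$$B^{-1}XB=(B')^{-1}B_*'+O(p2^{-p}). \tag{A.8}$$

Fix $(x,x_*,Z)$. If $b,b_0$ are two values of $B$ in its cell that satisfy (A.8), then $[X,bb_0^{-1}]=O(p2^{-p})$. Rescale as in the preceding proof, and let $\nu$ be the function of Lemma B.3 with the same $\zeta$ and with $\tau=O(p2^{2\ell-p})$. There are then at most $\nu(2^\ell(X-I))$ such values of $B$. The exceptional event adds $O(1)$ to the entropy.

For any positive function $f$ on a finite set, Jensen's inequality gives $H(T)+\mathbb E\log f(T)\le\log\sum_s f(s)$. Apply this to $A_*$, conditionally on $(A,Z)$. The left side of (A.7) is at most

$$\max_a\ \log\sum_{a_*}\nu\big(2^\ell(a^{-1}a_*-I)\big)+O(1),$$

where $a_*$ ranges over the cell of $a$. By Lemma B.3, this is at most

$$2h-\tfrac{L^2-L}2(p-2\ell)+O(\log p).$$

Thus $H(U,V|Q)\ge2h+\frac{L^2-L}2(p-2\ell)-O(\log p)$, and Lemma A.2 completes the proof. □

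## Appendix B: Almost Commuting Matrices

Let $\mathfrak s$ be the $m$-dimensional space of real traceless $L\times L$ matrices. In Lemmas B.2 and B.3, we assume $0<\zeta\le\min(1,\tau)$, and constants depend only on $L$. All three lemmas are immediate for $L=1$, so let $L\ge2$.

**Lemma B.1.** *If subspaces $E,F\subseteq\mathfrak s$ satisfy $[E,F]=0$, then $\dim E+\dim F\le m$.*

*Proof.* Let $C(E)$ be the centralizer of $E$ in $\mathfrak s$, and put $f(E)=\dim E+\dim C(E)$. We have

$$C(E+E')=C(E)\cap C(E'),\qquad C(E\cap E')\supseteq C(E)+C(E').$$

Therefore $f(E+E')+f(E\cap E')\ge f(E)+f(E')$. The maximizers of $f$ are thus closed under intersection, and there is a unique smallest one, $E_0$.

Conjugation preserves $f$, so it preserves $E_0$. Differentiating shows that $E_0$ is an ideal of the simple Lie algebra $\mathfrak s$. Hence $E_0$ is $0$ or $\mathfrak s$, and in both cases $f(E_0)=m$. Since $F\subseteq C(E)$, the claim follows. □

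**Lemma B.2.** *Let $\mathcal U,\mathcal V$ be $\zeta$-separated subsets of the unit ball of $\mathbb R^{L\times L}$. If $\|[X,Y]\|\le\tau$ for all $X\in\mathcal U$ and $Y\in\mathcal V$, then*

$$|\mathcal U|\,|\mathcal V|=O\big(\zeta^{-2L^2}\tau^m\big).$$

*Proof.* Assume that both sets are nonempty, and let $\mathcal U_0$ be the orthogonal projection of $\mathcal U$ onto $\mathfrak s$. Projection does not change commutators.

For $i=1,\dots,m$, choose $X_i\in\mathcal U_0$ at the greatest distance $x_i$ from the span of $X_1,\dots,X_{i-1}$. Let $e_1,\dots,e_m$ be the resulting Gram–Schmidt basis of $\mathfrak s$, completed arbitrarily once $x_i=0$. Then

$$1\ge x_1\ge\dots\ge x_m,\qquad|\langle X,e_i\rangle|\le x_i\quad(X\in\mathcal U).$$

Balls of radius $\zeta/2$ about the points of $\mathcal U$ have disjoint interiors. Comparing volumes gives

$$|\mathcal U|=O\Big(\zeta^{-L^2}\prod_{i=1}^m(\zeta+x_i)\Big). \tag{B.1}$$

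Moreover, $x_ie_i=X_i-\sum_{j<i}c_{ij}x_je_j$ with $|c_{ij}|\le1$. By induction, $x_ie_i$ is a combination of elements of $\mathcal U_0$ whose coefficients have absolute sum at most $2^{i-1}$. Define $y_j$ and $f_j$ from $\mathcal V$ in the same way. Bilinearity gives

$$x_iy_j\|[e_i,f_j]\|\le4^m\tau\quad\text{for all }i,j.$$

Now let $i+j=m+1$. By Lemma B.1,

$$\max_{i'\le i,\ j'\le j}\|[e_{i'},f_{j'}]\|>0.$$

The set of pairs of orthonormal bases is compact, so this maximum is at least a positive constant depending only on $L$. Since both sequences are nonincreasing, $x_iy_j=O(\tau)$. As $\zeta\le\min(1,\tau)$, we obtain

$$(\zeta+x_i)(\zeta+y_{m+1-i})=O(\tau).$$

Multiplying (B.1) by its counterpart for $\mathcal V$ proves the lemma. □

**Lemma B.3.** *Let $\nu(X)$ be the largest size of a $\zeta$-separated subset of $\{Y:\|Y\|\le1,\ \|[X,Y]\|\le\tau\}$. For every $\zeta$-separated subset $\mathcal U$ of the unit ball,*

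$$\sum_{X\in\mathcal U}\nu(X)=O\big(\zeta^{-2L^2}\tau^{(L^2-L)/2}\big).$$

*Proof.* Let $s_1\ge\dots\ge s_{L^2}$ be the singular values of the map $Y\mapsto[X,Y]$, and put

$$\psi(X)=\prod_{i=1}^{L^2}\frac\tau{\tau+s_i}.$$

An admissible $Y$ has coordinate at most $2\tau/(\tau+s_i)$ in absolute value along the $i$th right singular vector. For $\|X\|\le1$ we have $s_i\le2$, and so $\zeta\le3\tau/(\tau+s_i)$. Comparing volumes gives $\nu(X)=O(\zeta^{-L^2}\psi(X))$.

Moving $X$ by at most $\zeta/2$ changes each $s_i$ by at most $\tau$, and therefore changes $\psi$ by a bounded factor. Hence

$$\sum_{X\in\mathcal U}\nu(X)=O\big(\zeta^{-2L^2}\big)\int_{\|X\|\le2}\psi(X)\,dX. \tag{B.2}$$

Let $r=L^2-L$, and let $\lambda_1,\dots,\lambda_L$ be the eigenvalues of $X$. The eigenvalues of $Y\mapsto[X,Y]$ are the differences $\lambda_i-\lambda_j$. Weyl's inequality [20] states that the product of the $r$ largest singular values is at least the product of the moduli of any $r$ eigenvalues. Since every factor of $\psi$ is at most one,

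$$\psi(X)\le\prod_{i=1}^r\Big(\frac\tau{s_i}\Big)^{1/2}\le\tau^{r/2}\prod_{i<j}|\lambda_i-\lambda_j|^{-1}.$$

For a real matrix with independent standard Gaussian entries, and for each possible number of real eigenvalues, the joint eigenvalue density is $\prod_{i<j}|\lambda_i-\lambda_j|$ times an integrable function [21]. Thus $\prod_{i<j}|\lambda_i-\lambda_j|^{-1}$ has finite Gaussian expectation, and is integrable over $\|X\|\le2$. Substituting into (B.2) proves the lemma. □
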